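# Relative Pose Estimation for Nonholonomic Robot Formation without Heading Odometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks which robots need a gyroscope when a swarm localizes itself from Ultra Wide Band (UWB) ranges and odometry. The other robots report only their horizontal and vertical speeds. Measurements are exact, and the ranging graph is fixed, connected and has at least three robots. Firstly, for ground robots and gravity-aligned aerial robots in generic smooth motion, arbitrarily short records determine all relative poses exactly when every robot with a single link has a gyroscope and, if the graph is a ring, some robot has one. With no gyroscope, one mirror image of the whole motion remains. Thus $n$ robots need only $n+1$ links and no orientation sensor. A rank criterion gives the answer in every dimension. Secondly, on the graphs that need no gyroscope, a generic sampled motion is determined by its ranges, step lengths and climbs at $n-2$ instants in the plane and $2n-3$ in space. Both numbers are exact for graphs with $n+1$ links. Thirdly, once a formation with pairwise nonparallel links is reached, constant ranges and equal nonzero speeds certify that it is kept, provided the graph has no bridge. Across a bridge, they can fail to do so when the leader turns.

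## I. Introduction

Formation control without external positioning requires each robot to know its pose relative to the others. Ze et al. [1] obtain these poses from UWB ranges and inertial odometers. They dispense with the compass, so each robot works in its own odometer frame. That frame is maintained by integrating a turn rate, and [1] deals with drift by collecting data again. Yet the outlier test of [1] uses no direction at all: it compares ranges with *lengths* of displacements. This suggests a question. Could such direction-free data localize the swarm, so that the gyroscope can go the same way as the compass?

Related methods fall into three classes. The first uses displacement vectors in frames that stay consistent over the observation window. It includes the two-robot solvers [2]–[4], the swarm algorithms [1], [5], and the recent angle-based method [6]. All of them need heading odometry. The second class uses ranges alone, with a motion model and enough links for trilateration or multidimensional scaling [7], [8]. Without a motion model, ranges fix the shape of a generic network only if its graph is globally rigid [10]–[13]. In the plane this takes at least $2n-2$ links for $n\ge4$, and it still leaves the orientation of the shape unknown at each instant. The third class adds travelled distances as edges between snapshots of a mobile network, as in [9]. We know of no characterization of the graphs for which ranges and speeds determine the motion.

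The difficulty is that a robot without a gyroscope contributes an unknown *function* of time, whereas in [1] it contributes four unknown constants. Moreover, a sparse network flexes, so its shape is unknown too. The contributions are as follows.

First, we characterize the graphs and gyroscope placements for which short records of generic motion determine the relative poses (Theorem 1). Uniqueness holds among all smooth motions, not only nearby ones. Second, for gyroscope-free swarms we bound the number of samples needed, and the bound is exact on the sparsest admissible graphs (Theorem 2). In the plane, the theorem of Jackson and Jordán [11] already tests any given graph and record length. The continuous-time, aerial and higher-dimensional problems lie outside that theorem. Third, we treat formation flight, which is not generic and obeys a different graph condition (Theorem 3).

Several tools are borrowed. Transferring stresses between generic solutions is Connelly's idea [12], also used in [13]. The counterexamples use Hendrickson's circle argument [10]. A linearized speed measurement is a slider constraint in the sense of [14], [15]. Treating identifiability by differential algebra follows [16]. The new step is to show that two generic motions with equal data must respond alike to *every* next move, and then to read the geometry off that response.

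Section II formulates the problem, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

**Notations:** We write $x_{ij}=x_i-x_j$, and likewise for other variables. A tuple is *generic* over a field if its entries are algebraically independent over that field, which is $\mathbb Q$ unless specified. Almost every real tuple is generic. The dot product is bilinear over every field, and $|x|^2=x\cdot x$.

## II. Preliminaries and Problem Formulation

### A. Robot Models

There are $n=N+1$ robots, indexed by $\mathcal V=\{0,\dots,N\}$, and robot $0$ is the leader. Robot $i$ has position $p_i=(x_i,z_i)\in\mathbb R^d\times\mathbb R^h$, where $d\ge2$ and $h\in\{0,1\}$. The height $z_i$ is absent when $h=0$. Put $D=(d+h)n$.

The robots of [1] have $d=2$ and obey

$$\dot x_i=v_i(\cos\phi_i,\sin\phi_i),\qquad \dot z_i=v_{i,z},\qquad \dot\phi_i=w_i. \tag{1}$$

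Ground robots have $h=0$ and aerial robots have $h=1$. When the measured speed $v_i$ is nonzero, the path determines the heading. The case $d=3$, $h=0$ describes flying robots that do not even know the direction of gravity.

### B. UWB and Odometer Measurements

The ranging links form a fixed simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$.

**Assumption 1.** $\mathcal G$ is connected, $N\ge d$, and the measurements are exact.

Assumption 1 holds throughout. The *data* of a smooth motion include

$$|p_{ij}|^2\quad(ij\in\mathcal E),\qquad |\dot x_i|^2,\ \ \dot z_i\quad(i\in\mathcal V). \tag{2}$$

The robots in a set $\mathcal A\subseteq\mathcal V$ also have gyroscopes, and so know their paths in their own odometer frames. From such a path we use the additional data

$$x_i^{(a)}\cdot x_i^{(b)}\quad(a,b\ge1),\qquad \det\big(\dot x_i,\dots,x_i^{(d)}\big). \tag{3}$$

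Put $\mathcal B=\mathcal V\setminus\mathcal A$. The setting of [1] is $\mathcal A=\mathcal V$.

### C. Localization Objective

Two motions are *congruent* if $x_i'=Mx_i+b$ and $z_i'=z_i+b_z$ for all $i$, with constant $b$, $b_z$ and orthogonal $M$. If $\mathcal A\ne\emptyset$, we also require $\det M=1$. The congruences form a group of dimension $\gamma=\binom{d+1}2+h$.

The objective is to determine the motion up to congruence. For model (1), this gives every pose in the leader's initial frame, which is what the control objective of [1] refers to. If $\mathcal A=\emptyset$, one mirror image remains. Knowing the direction of a single turn removes it.

The following form of Rado's theorem is needed.

**Lemma 1** ([17]). Let $U_i$, $i\in I$, be finitely many subspaces of a finite-dimensional space over an infinite field. For $(\ell_i)$ in a nonempty Zariski-open subset of $\prod_i U_i$,

$$\dim\operatorname{span}\{\ell_i\}=\min_{T\subseteq I}\Big(\dim\sum_{i\in T}U_i+|I\setminus T|\Big).$$

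## III. Methods

### A. Problem Formulation of Relative Localization

For $S\subseteq\mathcal V$, let $W(S)$ be the space of tuples $(\eta_i)_{i\in\mathcal V}$ of $d$-vectors such that

$$\eta_i=0\quad(i\notin S),\qquad x_{ij}\cdot\eta_{ij}=0\quad(ij\in\mathcal E).$$

Let $f(S)$ be its dimension at generic $x$. This counts the degrees of freedom of $S$ when the links are bars and the other robots are pinned. The decisive condition is that every group without gyroscopes has more speedometers than degrees of freedom.

**Assumption 2.** $f(S)<|S|$ for every nonempty $S\subseteq\mathcal B$.

**Lemma 2.**

(a) For $d=2$, Assumption 2 holds if and only if every robot of degree one is in $\mathcal A$ and, when $\mathcal G$ is a cycle, $\mathcal A\ne\emptyset$.

(b) For any $d$ and $\mathcal A=\emptyset$, Assumption 2 requires $n>\binom{d+1}2$. This inequality is sufficient if $\mathcal G$ is generically rigid in $\mathbb R^d$.

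*Proof:* See Appendix A.

Next, we describe how the data depend on the next move $u=(u_i)_{i\in\mathcal B}$. In continuous time $u_i$ is a velocity, and the *step map* is

$$\Phi(u)=\Big(\big(x_{ij}\cdot u_{ij}+z_{ij}\dot z_{ij}\big)_{ij\in\mathcal E},\ \big(\tfrac12|u_i|^2\big)_{i\in\mathcal B}\Big), \tag{4}$$

where $u_i=\dot x_i$ is a parameter for $i\in\mathcal A$. For sampled data we take $\mathcal A=\emptyset$. Then $u_i$ is a displacement, $z^+$ denotes the next heights, and the step map is

$$\Phi(u)=\Big(\big(\tfrac12|x_{ij}+u_{ij}|^2+\tfrac12(z^+_{ij})^2\big)_{ij\in\mathcal E},\ \big(\tfrac12|u_i|^2\big)_{i\in\mathcal V}\Big). \tag{5}$$

Let $y=(\omega,\lambda)$ assign weights $\omega_{ij}$ to the links and $\lambda_i$ to the robots of $\mathcal B$. Write $\Lambda=\operatorname{diag}(\lambda_i)$, and let $L$ be the weighted Laplacian, so that $(Lx)_i=\sum_{j\in\mathcal N_i}\omega_{ij}x_{ij}$. Let $Y$ be the set of $y$ for which the quadratic function $y\cdot\Phi$ has an invertible Hessian. Its critical point $c(y)$ is

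$$c_i(y)=-(Lx)_i/\lambda_i\ \ \text{for (4)},\qquad c(y)=-(\Lambda+L)^{-1}Lx\ \ \text{for (5)}. \tag{6}$$

**Lemma 3.** Let Assumption 2 hold, with $\mathcal B\neq\emptyset$, and let $\Omega$ be an algebraically closed field of characteristic zero. Let $\Phi,\Phi'$ be step maps of the same type, built at positions $x,x'$, with coefficients in a subfield $\Bbbk\subseteq\Omega$. Suppose $x$ is generic over $\mathbb Q$ and $\xi$ is generic over $\Bbbk$.

(a) $\xi$ is the only solution of $\Phi(u)=\Phi(\xi)$ over $\Omega$, and its entries lie in $\Bbbk(\Phi(\xi))$.

(b) If $\Phi'(\xi')=\Phi(\xi)$, then $\Phi(c(y))=\Phi'(c'(y))$ for all $y\in Y$. Moreover, $(\xi,\xi')=(c(y),c'(y))$ for some $y\in Y$.

*Proof:* See Appendix B.

Part (b) turns agreement on one generic move into an identity in $y$. We may then choose $y$ to expose angles and distances that no link measures.

### B. Relative Localization from Ranges and Speeds

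**Theorem 1.** Let Assumption 1 hold.

(a) Under Assumption 2, there is a polynomial $\Delta$ in the data and finitely many of their derivatives with the following properties. It depends only on $\mathcal G,\mathcal A,d,h$, and it is a nonzero polynomial in the derivatives of the motion. On any time interval on which $\Delta\neq0$, all smooth motions with the given data are congruent. On that interval,

$$x_{i0}\cdot x_{j0},\qquad x_{i0}\cdot\dot x_j,\qquad \dot x_i\cdot\dot x_j,\qquad z_{i0}\qquad(i,j\in\mathcal V) \tag{7}$$

are given by fixed rational functions of the data and their derivatives.

(b) If Assumption 2 fails and $(x(t_0),\dot x(t_0))$ is generic, then near $t_0$ there is a noncongruent smooth motion with the same data. The robots of $\mathcal A$ follow the same paths in both motions.

*Proof:* See Appendix D.

**Remark 1.** For model (1), Lemma 2 turns this into a design rule: put a gyroscope on each robot with a single link, and on one robot if the network is a ring. No others are needed.

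The condition $\Delta\ne0$ plays the role of the full-rank data matrix in [1]. It depends only on the measurements, and it holds for almost all values of the derivatives of the motion. We do not give $\Delta$ in closed form, and we do not claim that the particular circular maneuvers of [1] satisfy it. Part (b) concerns short records only.

### C. Relative Localization from Recorded Samples

Let $\mathcal A=\emptyset$, and let $p[0],\dots,p[m]$ be the positions at $m+1\ge2$ sampling instants. The recorded data are

$$|p_{ij}[k]|^2,\qquad |x_i[k+1]-x_i[k]|^2,\qquad z_i[k+1]-z_i[k]. \tag{8}$$

They do not change if each odometer increment is corrupted by its own arbitrary yaw error. Let $r_{\mathcal G}$ be the generic rank of the rigidity matrix of $\mathcal G$ in $\mathbb R^{d+h}$, and put

$$\mu=D-\gamma-r_{\mathcal G}.$$

This is the number of degrees of freedom left by one round of ranging. Assumption 2 gives $r_{\mathcal G}\ge dn-f(\mathcal V)\ge(d-1)n+1$, and hence $\mu+1\le(1+h)n-\gamma$.

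**Theorem 2.** Let Assumption 1 hold, let $\mathcal A=\emptyset$, and let $(p[0],\dots,p[m])$ be generic.

(a) If Assumption 2 holds and $m\ge\mu+1$, then the data (8) determine the sampled motion up to congruence. The inner products of its horizontal difference vectors, and its height differences, are rational functions of (8).

(b) If Assumption 2 fails, the data do not determine the sampled motion up to congruence, however large $m$ is.

(c) If Assumption 2 holds with $|\mathcal E|=(d-1)n+1$, the fewest links it permits, then the data do not determine the sampled motion up to congruence for $1\le m\le\mu$.

*Proof:* See Appendix E.

For model (1), therefore, $n-2$ instants suffice in the plane and $2n-3$ in space on every admissible graph. These numbers are exact when there are $n+1$ links.

**Remark 2.** For $h=0$, Theorem 2 is a statement about bar frameworks. In every dimension $d\ge2$, the Cartesian product of $\mathcal G$ with a sufficiently long path is generically globally rigid in $\mathbb R^d$ if and only if $f(S)<|S|$ for all nonempty $S\subseteq\mathcal V$.

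**Remark 3.** The rational formulas are locally Lipschitz. Hence small errors in (8) cause at most proportional errors in the reconstruction, with a constant depending on the motion.

### D. Formation Keeping

In the target formation of [1], all robots share the leader's heading and speeds, and the offsets $p_{i0}$ have prescribed values in a fixed frame. This motion is not generic, so Theorem 1 does not apply. The relevant question is whether a departure from it could go unseen. Recall that a *bridge* is a link whose removal disconnects $\mathcal G$.

**Theorem 3.** Consider model (1) with continuous headings and speeds. Suppose the prescribed horizontal link vectors $x^*_{ij}$ are nonzero and pairwise nonparallel, and the swarm is in formation at time $t_0$.

(a) Suppose $\mathcal G$ has no bridge. If, for $t\ge t_0$, the ranges stay constant and all robots have the same speeds $v(t)\ne0$ and $v_z(t)$, then the swarm stays in formation. In particular, its offsets stay fixed in the world frame.

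(b) Suppose $ij$ is a bridge and the formation moves smoothly with $v\neq0$. Suppose its heading is parallel to $x^*_{ij}$ at a time $t_1\geq t_0$ at which $w_0(t_1)\ne0$. Then another motion, with the same leader path, ranges and speeds, leaves the formation at $t_1$. It has continuous headings and locally bounded turn rates.

*Proof:* See Appendix F.

The controller of [1] relies on a persistently turning leader. A leader that circles steadily meets the condition in (b) twice per lap for every bridge.

## IV. Examples

The following consequences of the theorems involve no simulation. The table concerns model (1), with $n\ge4$. Its last column refers to Theorem 3, which uses no gyroscope.

| Graph | Links | Gyroscopes needed | Formation certified |
|---|---|---|---|
| Path | $n-1$ | the two ends | no |
| Ring | $n$ | any one | yes |
| Two rings joined by a link | $n+1$ | none | no |
| Ring with one chord | $n+1$ | none | yes |

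The two middle rows show that neither property implies the other.

Consider 100 ground robots on a ring with one chord. They have 101 links, whereas rigidity needs 197, and each round of ranging leaves 96 degrees of freedom. Nevertheless, 98 generic samples of ranges and step lengths determine all positions at all sampling instants, up to one congruence. With 97 samples they do not. For aerial robots the threshold is 197 samples.

For $d=3$ and $h=0$, no swarm of four to six robots can do without orientation sensors in generic motion, even with all links present. Every rigid network of seven or more robots can.

## V. Conclusion

For exact data and generic motion, this article has determined which robots of a UWB swarm need heading odometry. For the robots of [1], two links per robot make it unnecessary, except on a ring. The number of samples required is exact on the sparsest such graphs, and bridges decide whether a formation with nonparallel links can be certified once reached. These results concern identifiability. An efficient, globally convergent estimator for the direction-free data remains to be found.

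## Appendix: Theoretical Analysis

### A. Proof of Lemma 2

(a) A robot $i$ of degree one has $f(\{i\})=1$, and a cycle has $f(\mathcal V)\ge2n-n=n$. This proves necessity.

Conversely, let $S\subseteq\mathcal B$ be nonempty. It suffices to find $|S|+1$ links whose rows in the rigidity matrix, restricted to the columns of $S$, are independent. Since $f$ is additive over the components of $\mathcal G[S]$, assume $\mathcal G[S]$ is connected.

If $S\ne\mathcal V$, all degrees in $S$ are at least two and some link leaves $S$. Hence at least $|S|+1$ links meet $S$. Merge $\mathcal V\setminus S$ into one vertex, and choose a spanning tree and one more link. If $S=\mathcal V$, then $\mathcal G$ has minimum degree at least two and is not a cycle, so $|\mathcal E|\ge n+1$. Choose a spanning tree and two more links.

Suppose the chosen rows are dependent. Let the support of a dependence touch $k\ge1$ vertices of $S$, and let $e$ of its links leave $S$. By the choice of links, the support has at most $k+1$ links. Any two link vectors at a vertex are independent, so each of the $k$ vertices meets at least three support links. Thus $3k+e\le2(k+1)$, that is, $k+e\le2$. But three links at one vertex require $(k-1)+e\ge3$, a contradiction.

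(b) Infinitesimal isometries give $f(\mathcal V)\ge\binom{d+1}2$, which proves necessity. If $\mathcal G$ is rigid, they form all of $W(\mathcal V)$. Pinning one more generic point lowers the dimension until it reaches zero. Hence $f(S)\le\max\{0,\binom{d+1}2-(n-|S|)\}<|S|$. ∎

### B. Proof of Lemma 3

*Step 1: the image of $c$ is Zariski dense.* Consider (4) first. Let $U_i\subseteq W(\mathcal B)^*$ consist of the functionals $\eta\mapsto a\cdot\eta_i$. For $T\subseteq\mathcal B$,

$$\dim\sum_{i\in T}U_i=f(\mathcal B)-f(\mathcal B\setminus T). \tag{9}$$

Fix $i\in\mathcal B$. For $T\subseteq\mathcal B\setminus\{i\}$ and $S=\mathcal B\setminus T$, the expression minimized in Lemma 1 with $I=\mathcal B\setminus\{i\}$ is

$$f(\mathcal B)-f(S)+|S|-1\ge f(\mathcal B).$$

So, for $u$ in a dense open set, the functionals $\ell_j(\eta)=u_j\cdot\eta_j$ with $j\ne i$ span $W(\mathcal B)^*$. There is thus a relation $\sum_j\lambda_j\ell_j=0$ with $\lambda_i\ne0$. Combining these relations over $i$ gives one with every $\lambda_j\ne0$.

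The vector $(\lambda_ju_j)_{j\in\mathcal B}$ annihilates $W(\mathcal B)$. It therefore lies in the row space of the rigidity matrix restricted to $\mathcal B$. This means $\lambda_ju_j=-(Lx)_j$ for some $\omega$, so $u=c(\omega,\lambda)$.

For (5), we have $c(\varepsilon\omega,\lambda)/\varepsilon=-(\Lambda+\varepsilon L)^{-1}Lx$. At $\varepsilon=0$ this is the map just considered, whose differential is surjective somewhere. Surjectivity persists for some $\varepsilon\ne0$, so the image is again dense.

*Step 2: equal images.* Let $X,X'$ be the Zariski closures of the images of $\Phi,\Phi'$. Both are irreducible and defined over $\Bbbk$. The two maps have the same quadratic part, and hence the same set $Y$.

Suppose $X=X'$. By generic smoothness and Chevalley's theorem, there is a dense open set $O$, defined over $\bar\Bbbk$, on which the following hold:

- $u$ is in the image of $c$, and $\Phi(u)$ is in the image of $\Phi'$;
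- the differential of $\Phi$ at $u$ maps onto the tangent space of $X$ at $\Phi(u)$.

Let $u=c(y)\in O$. Then $y$ annihilates that tangent space. If $\Phi'(u')=\Phi(u)$, the differential of $\Phi'$ at $u'$ maps into the same tangent space. So $u'$ is critical for $y\cdot\Phi'$, which forces $u'=c'(y)$.

Consequently $\Phi\circ c=\Phi'\circ c'$ on the dense set $c^{-1}(O)$, and hence on $Y$. Since $\xi$ is generic over $\Bbbk$, it lies in $O$. This proves (b) when $X=X'$.

*Step 3: conclusion.* Taking $\Phi'=\Phi$ in Step 2 shows that the fiber through each point of $O$ is a single point. A unique solution is fixed by every automorphism of $\Omega$ over the field of coefficients, so it lies in that field. This proves (a), and it shows that $\dim X=d|\mathcal B|$.

In (b), $\Phi(\xi)\in X'$ and $\xi$ is generic, so $X\subseteq X'$. As $\dim X'\le d|\mathcal B|$, we get $X=X'$, and Step 2 applies. ∎

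### C. Two Auxiliary Lemmas

Both lemmas are standard. The first reduces uniqueness to a comparison of two *generic* motions. Ordinary fields are included by taking the zero derivation.

**Lemma 4.** Let $F\subseteq K$ be differential fields of characteristic zero, and let $g\in K\setminus F$. There are two differential embeddings of $K$ into an algebraically closed differential field that agree on $F$ and differ on $g$.

*Proof:* The differential ring $K\otimes_FK$ is reduced, and $g\otimes1-1\otimes g\ne0$. Every radical differential ideal is an intersection of prime differential ideals [18, Thm. 2.1]. So some prime differential ideal omits this element. Take the algebraic closure of the fraction field of the quotient, to which the derivation extends. ∎

**Lemma 5.**

(a) Let $\Psi$ be a real polynomial map with coefficients in $\Bbbk\subseteq\mathbb R$, and let $\xi$ be generic over $\Bbbk$. The differential of $\Psi$ has its maximal rank at every point of the fiber through $\xi$. In particular, that fiber is a manifold.

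(b) Let $g\ge0$ be a smooth proper function on a manifold without boundary, with nonzero differential at $\xi$. Then $g(\xi')=g(\xi)$ for some $\xi'\ne\xi$.

*Proof:* (a) In characteristic zero, algebraically independent elements have linearly independent Kähler differentials. By the chain rule, the rank at $\xi'$ is therefore at least the transcendence degree of $\Psi(\xi')$ over $\Bbbk$. If $\Psi(\xi')=\Psi(\xi)$, this degree is the maximal rank. The constant rank theorem then applies.

(b) In dimension at least two, the level set has positive dimension near $\xi$. In dimension one, the component of $\xi$ is a circle, or a line on which $g\to\infty$ at both ends. Since $\xi$ is not an extremum, its value is taken again. ∎

### D. Proof of Theorem 1

(a) Let $K$ be the field of rational functions over $\mathbb Q$ in the coordinates of $p$ and all their derivatives. Let $F$ be the differential subfield generated by (2) and (3). We show that the quantities (7) lie in $F$.

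By Lemma 4, it suffices to compare two motions $p,p'$ with entries in an algebraically closed differential field $\Omega$. They have equal data, and each, taken with all its derivatives, is generic over $\mathbb Q$.

*Step 1: robots with gyroscopes.* For $i\in\mathcal A$, define $M_i$ by $M_ix_i^{(a)}=x_i'^{(a)}$ for $1\le a\le d$. By (3), $M_i$ is orthogonal with determinant one. The same equation holds for $a=d+1$, because both sides have equal inner products with a basis. Differentiating now gives $\dot M_i=0$.

*Step 2: the velocities are independent of both states.* Put

$$K_0=\mathbb Q\big(p,p',(M_i)_{i\in\mathcal A}\big),\qquad K_r=K_0(\dot p,\dots,p^{(r)}).$$

We have $\dot z'=\dot z$, and $\dot x_i'=M_i\dot x_i$ for $i\in\mathcal A$. Lemma 3(a), applied to $p'$, expresses the remaining velocities $\dot x'_i$ rationally through these, $p'$ and the common data. Hence $\dot p'$ has entries in $K_1$, and differentiation maps $K_r$ into $K_{r+1}$.

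We claim that $\dot p$ is generic over $K_0$. Suppose $p^{(r)}$ satisfies a nonzero polynomial $\Pi$ over $K_{r-1}$, chosen of least degree. Then $\nabla\Pi(p^{(r)})\ne0$. Differentiating $\Pi(p^{(r)})=0$ gives a nontrivial affine equation for $p^{(r+1)}$ over $K_r$. If the claim failed, induction would therefore give

$$(r+1)D\le\operatorname{trdeg}K_r\le\operatorname{trdeg}K_0+r(D-1)$$

for all $r$. This is impossible for large $r$.

*Step 3: the links at each robot.* If $\mathcal B\neq\emptyset$, apply Lemma 3(b) to (4), with

$$\Bbbk=K_0\big(\dot z,(\dot x_i)_{i\in\mathcal A}\big),\qquad \xi=(\dot x_i)_{i\in\mathcal B}.$$

By (6), the speed coordinates give $|(Lx)_i|^2=|(Lx')_i|^2$ for all $\omega$. Hence

$$x_{ij}\cdot x_{il}=x'_{ij}\cdot x'_{il}\qquad(i\in\mathcal B,\ j,l\in\mathcal N_i). \tag{10}$$

Since $f(\{i\})=0$, the vectors $x_{ij}$, $j\in\mathcal N_i$, span $\Omega^d$. So there is an orthogonal $M_i$, with entries in $K_0$, taking each $x_{ij}$ to $x'_{ij}$. The second assertion of Lemma 3(b), together with (6), gives $\dot x_i'=M_i\dot x_i$. This equation now holds for every robot.

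*Step 4: the matrices coincide.* Equality of the range derivatives reads

$$x_{ij}\cdot\dot x_{ij}+z_{ij}\dot z_{ij}=x'_{ij}\cdot(M_i\dot x_i-M_j\dot x_j)+z'_{ij}\dot z_{ij}.$$

By Step 2 we may compare coefficients of the velocities. For every link this yields

$$z'_{ij}=z_{ij},\qquad x'_{ij}=M_ix_{ij}=M_jx_{ij}. \tag{11}$$

If $i\in\mathcal A$, differentiating $x'_{ij}=M_ix_{ij}$ gives $(M_i-M_j)\dot x_j=0$. Step 2 then gives $M_i=M_j$.

If $i\in\mathcal B$, differentiate (10) for $l\ne j$ and compare coefficients of $\dot x_j$. This gives $x'_{il}=M_jx_{il}$, which also holds for $l=j$ by (11). So $M_i$ and $M_j$ agree on a spanning set, and again $M_i=M_j$.

By connectivity, all the $M_i$ are equal. Thus the quantities (7) agree for $p$ and $p'$, and so they lie in $F$. If $\mathcal A\ne\emptyset$, the same holds for $\det(x_{10},\dots,x_{d0})$.

*Step 5: real motions.* Write these elements of $F$ over a common denominator. Clearing it gives polynomial identities, which hold for every smooth real motion. Let $\Delta$ be the product of that denominator, the $|\dot x_i|^2$, and the numerator of the Gram determinant of $x_{10},\dots,x_{d0}$.

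Where $\Delta\ne0$, two motions with equal data have equal values (7), and $x_{10},\dots,x_{d0}$ is a basis. So there is a smooth orthogonal $M(t)$ with $x'_{i0}=Mx_{i0}$ and $\dot x'_i=M\dot x_i$. It has determinant one if $\mathcal A\ne\emptyset$. Differentiation gives $\dot Mx_{i0}=0$, so $M$ is constant. Then $x_0'-Mx_0$ and $z_0'-z_0$ are constant too. This proves (a).

(b) Keep all heights unchanged. Choose a minimal nonempty $S\subseteq\mathcal B$ with $f(S)\ge|S|$. As in (9), the subspaces $U_i\subseteq W(S)^*$ satisfy, for $T\subseteq S$,

$$\dim\sum_{i\in T}U_i=f(S)-f(S\setminus T)\ge|T|.$$

By Lemma 1, for generic $(x,u)$,

$$\text{the functionals }\eta\mapsto u_i\cdot\eta_i\ \ (i\in S)\text{ are independent on }W(S). \tag{12}$$

Fix $x=x(t_0)$, the velocities outside $S$, and some $s\in S$. Let $\Psi$ send $(u_i)_{i\in S}$ to the values $x_{ij}\cdot u_{ij}$ on the links and the values $|u_i|^2$, $i\in S\setminus\{s\}$. By Lemma 5(a), its fiber through the true velocities is a manifold.

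On this fiber, $g=|u_s|^2$ is proper, because the other $u_i$ are bounded. By (12), $g$ has nonzero differential at the true velocities. Lemma 5(b) gives different velocities $u'$ with the same range derivatives and speeds. Lemma 5(a), applied to $(\Psi,g)$, shows that (12) also holds at $u'$.

It remains to continue $u'$ to a motion. The map $x\mapsto\big((x_i)_{i\notin S},(|x_{ij}|^2)_{ij\in\mathcal E}\big)$ has constant rank near $x(t_0)$. Choose local coordinates $(\alpha,\beta)$ in which its fibers are $\alpha=\text{const}$. Their tangent space at $x(t_0)$ is $W(S)$.

Write the true motion as $(\alpha(t),\beta(t))$. We seek a motion $(\alpha(t),\beta'(t))$ with the same initial position and with initial velocity $u'$. By (12), the speed equations of the robots of $S$ have a Jacobian of full row rank in $\dot\beta'$. The implicit function theorem gives a smooth differential equation for $\beta'$ whose solution satisfies them.

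The resulting motion has the same data, and the same paths outside $S$. A congruence between the two motions would fix $x(t_0)$, which affinely spans $\mathbb R^d$. It would therefore be the identity, but the velocities differ. ∎

### E. Proof of Theorem 2

(a) By Lemma 4, it suffices to show that two generic sampled motions $p,p'$ over an algebraically closed field are congruent if their data agree. The rational formulas then follow, and they apply to every real motion with the same data as a generic one.

By Lemma 3(a), a snapshot of either motion is the unique solution of the equations (8), given an adjacent snapshot. This property survives congruences.

Using translations and Gram–Schmidt, apply a congruence to $p'$ that makes $\gamma$ coordinates of $p'[0]$ vanish. The squared ranges at instant $0$ have transcendence degree $r_{\mathcal G}$, and they belong to both $\mathbb Q(p[0])$ and $\mathbb Q(p'[0])$. So the fields

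$$K_k=\mathbb Q(p'[0],p[0],\dots,p[k])$$

satisfy $\operatorname{trdeg}K_0\le D+\mu$. By uniqueness and induction, $p'[k]$ has entries in $K_k$.

Some $k<m$ has $p[k+1]$ generic over $K_k$. Otherwise

$$(m+1)D\le\operatorname{trdeg}K_m\le D+\mu+m(D-1),$$

which contradicts $m>\mu$. For this $k$, apply Lemma 3(b) to (5), with $x=x[k]$, $\Bbbk=K_k(z[k+1])$ and $\xi=x[k+1]-x[k]$.

Fix a robot $j$. Take all $\omega_{il}=1$, take $\lambda_j=1$, and let the other $\lambda_i$ vanish. Since $\mathcal G$ is connected, $\Lambda+L$ is a positive definite rational matrix, so this $y$ lies in $Y$. Equation (6) gives

$$c_i(y)=x_j[k]-x_i[k],\qquad c'_i(y)=x'_j[k]-x'_i[k].$$

In other words, every robot moves to the horizontal position of robot $j$. The step-length coordinates of $\Phi(c(y))=\Phi'(c'(y))$ give

$$|x_{ij}[k]|^2=|x'_{ij}[k]|^2\qquad\text{for all }i,j\in\mathcal V.$$

If $h=1$, consider a link $il$. Its coordinate in the same identity gives $z_{il}[k+1]^2=z'_{il}[k+1]^2$. Its range at instant $k$ gives $z_{il}[k]^2=z'_{il}[k]^2$. The increments of $z_{il}$ and $z'_{il}$ are equal and nonzero, so subtraction yields $z_{il}[k]=z'_{il}[k]$.

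Thus $p[k]$ and $p'[k]$ have equal horizontal Gram matrices and equal height differences. Since $x[k]$ affinely spans, they are congruent. Apply this congruence to all of $p'$. Uniqueness of the adjacent snapshot, used forward and backward, gives $p'=p$.

(b) Choose $S$ and $s$ as in the proof of Theorem 1(b). Vary only the last horizontal displacements $u_i$, $i\in S$. Let $\Psi$ list the last squared ranges and the $|u_i|^2$ for $i\in S\setminus\{s\}$, and put $g=|u_s|^2$.

The pair $(x[m],u)$ is generic, so (12) holds at $x[m]$. Lemma 5 gives different displacements with the same data. The first snapshot is unchanged and $x[0]$ affinely spans, so the new motion is not congruent to the old one.

(c) Here $r_{\mathcal G}=|\mathcal E|$ and $\mu=(1+h)n-\gamma-1$. The sampled motions whose horizontal positions affinely span $\mathbb R^d$, taken modulo congruence, form a manifold of dimension $Q=(m+1)D-\gamma$. The number of measurements is

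$$(m+1)|\mathcal E|+(1+h)nm=Q+m-\mu\le Q.$$

If the data map has generic rank less than $Q$, its generic fibers in this manifold have positive dimension, and we are done. Otherwise $m=\mu$ and the measurements have independent differentials. Remove one squared step length $g$, and call the remaining map $\Psi$. By Lemma 5(a), its differential has a kernel of dimension $\gamma+1$ everywhere on the fiber through $p$.

No motion in this fiber has all its horizontal positions in a hyperplane. If one did, the displacements normal to the hyperplane would give a kernel of dimension at least $n(m+1)\ge2n$. This exceeds $\gamma+1$ by Lemma 2(b).

Hence the fiber, modulo congruence, is a one-dimensional manifold. It is compact, because the remaining ranges and steps still connect all the sampled positions. The function $g$ has nonzero differential on it at $p$. Lemma 5(b) gives a noncongruent motion with the same data. ∎

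### F. Proof of Theorem 3

(a) The height differences are constant, so the horizontal link lengths are constant too. Suppose the headings do not agree for all $t\ge t_0$. Let $t_1$ be the last time up to which they agree. At $t_1$ all robots have the same velocity $u\ne0$, and $x_{ij}(t_1)=x^*_{ij}$.

Choose times decreasing to $t_1$ at which the headings disagree. Along a subsequence, the set $S$ of robots sharing the leader's velocity is a fixed proper subset of $\mathcal V$.

Let $ij$ be a link leaving $S$. At the chosen times, $\dot x_{ij}$ is nonzero. It is orthogonal to $x_{ij}$ because the link length is constant, and to $\dot x_i+\dot x_j$ because the speeds are equal. Hence $\det(x_{ij},\dot x_i+\dot x_j)=0$. In the limit, $x^*_{ij}$ is parallel to $u$.

Since there is no bridge, at least two links leave $S$. Both are parallel to $u$, contrary to the hypothesis. So the headings always agree, and all offsets remain constant.

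(b) We use the bicycle correspondence [19]. Let $i$ be on the leader's side of the bridge, and let $\phi$ be the leader's heading. Write $x^*_{ji}=\ell(\cos\beta(t_1),\sin\beta(t_1))$ with $\ell>0$, and for $t\ge t_1$ solve

$$\ell\dot\beta=-2v\sin(\phi-\beta).$$

Leave the leader's side and all heights unchanged. Give every robot on the other side speed $v$ and heading $2\beta-\phi$. Each side then translates, so its internal ranges are constant.

The relative velocity across the bridge has component $0$ along $(\cos\beta,\sin\beta)$, and component $-2v\sin(\phi-\beta)=\ell\dot\beta$ normal to it. Therefore $x_{ji}=\ell(\cos\beta,\sin\beta)$ for all $t\ge t_1$, and the range across the bridge is constant as well.

At $t_1$ we have $\phi-\beta\in\pi\mathbb Z$, so the new headings join the old ones continuously. Their turn rate $2\dot\beta-w_0$ is locally bounded. Finally, $\dot\beta(t_1)=0$ and $|\ddot\beta(t_1)|=2|v\,w_0|/\ell\ne0$. The bridge therefore rotates, and the formation is lost. ∎
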